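# Minimax Convergence Rates for Training with Corrupted Inputs

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the optimal local convergence rate for training on inputs corrupted by Gaussian noise, when the gradient has two bounded derivatives in the input. With $n$ corrupted examples, input dimension $D$ and noise variance $\alpha\le1$, the unavoidable bias has order $\alpha D^2/(D+\log n)$. A momentum method using at most three gradient evaluations per example attains this order, together with the optimal optimization and sampling terms. The upper and lower bounds match up to universal constants. For small noise and sample sizes subexponential in $D$, we also obtain the exact leading constant of the minimax error. In that regime, no debiasing scheme improves on the uncorrected gradient with weight decay.

## 1. Introduction

Data corruption is a common ingredient of stochastic training. It is injected to regularize auto-encoders, and it is imposed on the learner by measurement error or local privacy. Its effect on convergence is the subject of Theorem 1 of *Scalable Variational Inference for Non-linear Beta Process Factor Analysis* (Anonymous; hereafter nBPFA). That theorem treats stochastic gradient Langevin dynamics (SGLD) (Welling & Teh, 2011) on a locally convex objective. Its bound contains an unquantified corruption term, so it leaves open how closely the clean objective can be minimized.

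Existing results answer parts of this question. Accelerated stochastic approximation is optimal for unbiased gradients (Lan, 2012), while a fixed bias leaves an error floor (d'Aspremont, 2008). Cesa-Bianchi et al. (2010) remove input bias using several noisy copies of each example. The closest recent work, Dufraiche et al. (2026), needs only one copy, but requires an infinitely differentiable loss with growth bounds on all its iterated Laplacians. Scaman et al. (2024) relate minimax optimization error to gradient estimation error for general data-dependent oracles.

Under finite smoothness, Gaussian deconvolution has logarithmic rates in fixed dimension (Fan, 1991; Dedecker & Michel, 2013). Koltchinskii & Zhilova (2018) give dimension-dependent rates for a smooth functional of one noisy vector. Qiao et al. (2022) identify the separation scale $D/\sqrt{\log k}$ for learning $k$-component Gaussian mixtures, and the same length scale underlies our rate. To our knowledge, neither the joint dependence of the optimization error on $n$ and $D$ nor its leading constant was known.

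Our contributions are: (*i*) a convergence bound under the assumptions of nBPFA that improves its optimization and sampling terms and has an explicit, vanishing corruption term; (*ii*) a corresponding bound for SGLD, including a temperature term missing from the original statement; (*iii*) a matching lower bound for all methods, in every input dimension and at every sample size; (*iv*) the exact minimax constant in high dimension.

## 2. Background

Let $(x_i,y_i)_{i\le N}$ be inputs $x_i\in\mathbb R^D$ with targets $y_i$. For parameters $\phi\in\mathbb R^P$, write
$$F(\phi)=\frac1N\sum_{i=1}^N\ell(\phi,x_i,y_i),\qquad g=\nabla_\phi\ell .$$
In nBPFA, $F$ is the average negative lower bound $\mathcal L_{an}$. Put the initial point at the origin, let $\Phi=\{\|\phi\|\le r\}$, and let $\phi^*$ minimize $F$ on $\Phi$. The constant $R$ of nBPFA is $r^2/2$. We assume the following for $\phi\in\Phi$, with $r,L>0$.

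- **(A1)** $F$ is convex and $\nabla F$ is $\gamma$-Lipschitz on $\Phi$.
- **(A2)** The map $x\mapsto g(\phi,x,y)$ is $C^2$, with $\|\partial_jg\|\le L$ and $\|\partial_j\partial_kg\|\le L$ for all $j,k\le D$.
- **(A3)** $\frac1N\sum_i\|g(\phi,x_i,y_i)-\nabla F(\phi)\|^2\le C$.

Norms are Euclidean unless marked otherwise. If (A2) is given separately for each component of $g$, replace $L$ by $\sqrt P L$.

A *corrupted example* is $(\tilde x,y)=(x_I+\sqrt\alpha Z,\,y_I)$, where $\alpha>0$, the index $I$ is uniform, and $Z\sim\mathcal N(0,I_D)$ is independent of $I$. Neither $I$ nor $Z$ is observed. Training uses $T$ mini-batches of $B$ independent corrupted examples, and we set $n=TB$.

In this notation, the bound stated in nBPFA for the average excess loss of SGLD is
$$\frac{\gamma r^2}{2T}+r\sqrt{\frac{C+L^2D+o(D\alpha)+2B/N}{n}}+o(\sqrt{D\alpha})\Big\|\frac1T\sum_t\mathbb E[\phi_t-\phi^*]\Big\|. \tag{1}$$

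## 3. Noisy Training

### 3.1. Correcting for Data Noise

We use a randomized form of the deconvolution kernel of Stefanski & Carroll (1990). Let $K$ be the probability density proportional to $(\sin(v/8)/v)^8$. Its characteristic function $\hat K$ is a multiple of the eightfold convolution of $\mathbf 1_{[-1/8,1/8]}$, so it is $C^6$ and supported on $[-1,1]$. Define
$$W_m(v)=\frac1{2\pi}\int_{-1}^1\hat K(s)e^{ms^2/2}\cos(sv)\,ds .$$
The trivial bound and six integrations by parts give $|W_m(v)|\le c_1(1+m)^6e^{m/2}/(1+v^6)$, with $c_1$ universal. We can therefore fix a universal $\kappa\ge1$ such that
$$\int v^2K\le\kappa,\qquad \int(1+v^4)|W_m|\le e^m\quad\text{for all }m\ge\kappa. \tag{2}$$
The function $W_m$ is even, has integral one, and satisfies $W_m*\mathcal N(0,m)=K$.

Set $m=(\log n)/(8D)$ and abbreviate $g(x)=g(\phi,x,y)$. If $m\le\kappa$, use the ordinary gradient $G=g(\tilde x)$. Otherwise, let $S=\int|W_m|$, draw $V_1,\dots,V_D$ independently with density $|W_m|/S$, and use
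$$G=g(\tilde x)+\frac\omega2\big[g(\tilde x+U)+g(\tilde x-U)-2g(\tilde x)\big], \tag{3}$$
where $U=\sqrt{\alpha/m}\,V$ and $\omega=S^D\prod_j\operatorname{sign}W_m(V_j)$. Define
$$\delta=\frac{L\alpha D}2\min\Big\{1,\frac{8\kappa D}{\log n}\Big\},\qquad \sigma=\frac{\sqrt{C+L^2D\alpha}+2\delta n^{1/4}}{\sqrt B},$$
where the minimum is $1$ if $n=1$.

**Lemma 1.** *For every $\phi\in\Phi$, we have $\|\mathbb EG-\nabla F(\phi)\|\le\delta$ and $\mathbb E\|G-\mathbb EG\|^2\le B\sigma^2$.*

### 3.2. Consistency and Local Convergence

Algorithm 1 feeds this estimate to the accelerated scheme of Lan (2012), with weight decay matched to the bias. Here $\Pi$ denotes projection onto $\Phi$.

> **Algorithm 1.** Set $\phi_0=z_0=0$, $\lambda=\delta/r$ and $\beta=2\gamma+\frac\sigma r(\sum_{t\le T}t^2)^{1/2}$. For $t=1,\dots,T$, with $\theta_t=2/(t+1)$:
>
> 1. $\psi_t=(1-\theta_t)\phi_{t-1}+\theta_tz_{t-1}$.
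> 2. Let $G_t$ be the average of $G$ at $\psi_t$ over a fresh mini-batch, with independent draws of $V$.
> 3. $z_t=\Pi\big((\beta z_{t-1}-tG_t)/(\beta+t\lambda)\big)$.
> 4. $\phi_t=(1-\theta_t)\phi_{t-1}+\theta_tz_t$.

**Theorem 1 (Local Convergence Rate).** *Under (A1)–(A3), Algorithm 1 satisfies*
$$\mathbb EF(\phi_T)-F(\phi^*)\le\frac{2\gamma r^2}{T^2}+2r\sqrt{\frac{C+L^2D\alpha}{n}}+\Big(1+\frac3{n^{1/4}}\Big)\frac{rL\alpha D}2\min\Big\{1,\frac{8\kappa D}{\log n}\Big\}.$$

All proofs are in the supplementary material below. Relative to (1), the first term decays as $T^{-2}$, and $L^2D$ in the second becomes $L^2D\alpha$. These two gains come from standard tools. The third term no longer involves the iterates and tends to zero at any fixed noise level, so the method is consistent for the clean objective.

### 3.3. Connection to SGLD

Bound (1) needs an additional term when Langevin noise is present. Take $P=1$ and $\ell=\gamma\phi^2/2$, and run SGLD from $0$ with steps $\eta_t\asymp t^{-1/2}$, as in nBPFA. The iterates have mean zero, and their variances obey $v_{t+1}=(1-\gamma\eta_t)^2v_t+2\eta_t/N$. Hence $v_t\to1/(\gamma N)$. The average excess loss tends to $1/(2N)$, whereas (1) tends to zero.

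**Proposition 1 (Langevin Update).** *Assume (A1)–(A3). Let $\phi_0=0$, $\lambda=\delta/r$, $1/\eta=2\gamma+\sigma\sqrt T/r$ and*
$$\phi_t=\Pi\Big(\frac{\phi_{t-1}-\eta G_t+\sqrt{2\eta/N}\,\zeta_t}{1+\eta\lambda}\Big),$$
*where $G_t$ is computed at $\phi_{t-1}$ and the $\zeta_t\sim\mathcal N(0,I_P)$ are independent. Then*
$$\frac1T\sum_{t=1}^T\mathbb EF(\phi_t)-F(\phi^*)\le\frac{\gamma r^2}T+r\sqrt{\frac{C+L^2D\alpha}n}+\Big(1+\frac2{n^{1/4}}\Big)r\delta+\frac{2P}N .$$

## 4. Optimality

Consider any randomized method that runs for $T$ rounds. In round $t$ it chooses $\psi_t\in\Phi$, and then receives $B$ corrupted examples and the entire function $g(\psi_t,\cdot,\cdot)$. It outputs $\hat\phi\in\Phi$. The method knows all the constants and has unlimited computation. Define
$$\mathfrak R=\sup_{P,N}\ \inf_{\text{methods}}\ \sup_{\text{(A1)–(A3)}}\ \mathbb EF(\hat\phi)-F(\phi^*).$$

This is a worst case over losses and data sets. The data sets that force the corruption term are large, and their targets reveal nothing about the inputs. If a learner can read a clean copy of the input, such as an auto-encoder target, our upper bounds still hold, but that learner could also turn the corruption off.

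### 4.1. Matching Lower Bound

**Theorem 2 (Minimax Rate).** *For all $D,T,B\ge1$ and $0<\alpha\le1$,*
$$\mathfrak R\asymp\frac{\gamma r^2}{T^2}+r\sqrt{\frac{C+L^2D\alpha}n}+\frac{rL\alpha D^2}{D+\log n},$$
*where the implied constants are universal.*

Thus no term of Theorem 1 can be improved by more than a constant factor. For $\varepsilon$ well below $rL\alpha D$, reducing the last term to $\varepsilon$ takes $\exp(\Theta(rL\alpha D^2/\varepsilon))$ examples. This term is necessary even when $P=1$, $C=0$ and the loss is known.

### 4.2. Exact Constant in High Dimension

The correction (3) is used only when $n$ is exponential in $D$. The next result shows that using it at subexponential sample sizes could not improve even the leading constant.

**Theorem 3 (Exact Constant).** *For every $\epsilon\in(0,1/20]$ there is $D_\epsilon$ such that*
$$\mathfrak R\ge(1-13\epsilon)\,\frac{rL\alpha D}2$$
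*whenever $D\ge D_\epsilon$, $\alpha\le\epsilon^4/25$ and $\log n\le\epsilon^4D/64$.*

*Consequently, suppose that $\alpha\to0$, $n\to\infty$, $\log n=o(D)$, and the first two terms in Theorem 1 are $o(rL\alpha D)$. Then*
$$\mathfrak R=(1+o(1))\,\frac{rL\alpha D}2,$$
*and Algorithm 1 attains this value using uncorrected gradients.*

## 5. Conclusion and Future Work

We have found the minimax local convergence rate under additive Gaussian corruption, and its exact constant when the bias dominates in high dimension. Two bounded derivatives suffice for consistency. For small noise, however, removing any fixed fraction of the worst-case bias requires exponentially many examples in $D$. Open questions include the exact constant when $\log n$ is proportional to $D$, the effect of higher smoothness, and multiplicative noise.

## References

Anonymous. Scalable variational inference for non-linear beta process factor analysis. Manuscript submitted to ICML.

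Cesa-Bianchi, N., Shalev-Shwartz, S., and Shamir, O. Online learning of noisy data with kernels. In *COLT*, 2010.

d'Aspremont, A. Smooth optimization with approximate gradient. *SIAM J. Optim.*, 2008.

Dedecker, J. and Michel, B. Minimax rates of convergence for Wasserstein deconvolution with supersmooth errors in any dimension. arXiv:1302.6103, 2013.

Diakonikolas, J. and Guzmán, C. Lower bounds for parallel and randomized convex optimization. arXiv:1811.01903, 2018.

Dufraiche, J., Mangold, P., Perrot, M., and Tommasi, M. Learning with locally private examples by inverse Weierstrass private stochastic gradient descent. arXiv:2602.16436, 2026.

Elias, P. Error-correcting codes for list decoding. *IEEE Trans. Inf. Theory*, 1991.

Fan, J. On the optimal rates of convergence for nonparametric deconvolution problems. *Ann. Statist.*, 1991.

Han, T. S. and Verdú, S. Approximation theory of output statistics. *IEEE Trans. Inf. Theory*, 1993.

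Koltchinskii, V. and Zhilova, M. Efficient estimation of smooth functionals in Gaussian shift models. arXiv:1810.02767, 2018.

Lan, G. An optimal method for stochastic composite optimization. *Math. Program.*, 2012.

Micciancio, D. and Regev, O. Worst-case to average-case reductions based on Gaussian measures. *SIAM J. Comput.*, 2007.

Qiao, M., Guruganesh, G., Rawat, A. S., Dubey, A., and Zaheer, M. A Fourier approach to mixture learning. arXiv:2210.02415, 2022.

Scaman, K., Even, M., Le Bars, B., and Massoulié, L. Minimax excess risk of first-order methods for statistical learning with data-dependent oracles. In *AISTATS*, 2024.

Stefanski, L. and Carroll, R. Deconvoluting kernel density estimators. *Statistics*, 1990.

Welling, M. and Teh, Y. W. Bayesian learning via stochastic gradient Langevin dynamics. In *ICML*, 2011.

Wyner, A. The common information of two dependent random variables. *IEEE Trans. Inf. Theory*, 1975.

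# Supplementary Material

## A. Proof of Lemma 1

Let $X$ have independent centered coordinates. Adding them one at a time and applying Taylor's theorem gives
$$\|\mathbb Eg(x+X)-g(x)\|\le\frac L2\sum_j\mathbb EX_j^2. \tag{4}$$

Write $g(\tilde x)=g(x_I)+b_I+\xi$, where $b_I$ depends only on $I$ and $\mathbb E[\xi\mid I]=0$. By (4), $\|b_I\|\le L\alpha D/2$. The Gaussian Poincaré inequality $\operatorname{Var}f(Z)\le\mathbb E\|\nabla f(Z)\|^2$, summed over the components of $g$, gives $\mathbb E\|\xi\|^2\le L^2D\alpha$. Since $\xi$ and $g(x_I)$ are uncorrelated,
$$\big(\mathbb E\|g(\tilde x)-\mathbb Eg(\tilde x)\|^2\big)^{1/2}\le\sqrt{C+L^2D\alpha}+L\alpha D/2. \tag{5}$$
This proves the lemma when $m\le\kappa$, because then $\delta=L\alpha D/2$.

Now let $m>\kappa$, so that $\delta=L\alpha D\kappa/(2m)$. By construction, $\mathbb E[\omega f(V)]=\int f\,W_m^{\otimes D}$. Since $W_m$ is even with integral one,
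$$\mathbb E[G\mid I,Z]=\int g\big(x_I+\sqrt{\alpha/m}\,(\sqrt mZ+v)\big)W_m^{\otimes D}(v)\,dv .$$
The function $g$ grows at most linearly, so Fubini's theorem and $W_m*\mathcal N(0,m)=K$ yield
$$\mathbb E[G\mid I]=\int g\big(x_I+\sqrt{\alpha/m}\,v\big)K^{\otimes D}(v)\,dv .$$
By (2) and (4), this is within $\delta$ of $g(x_I)$. Averaging over $I$ proves the bias bound.

The second difference in (3) has norm at most $L\|U\|_1^2$. By (2), $S\le e^m$ and $\mathbb E\|V\|_1^4\le D^4e^m/S$. The correction in (3) therefore has root mean square at most
$$\frac{L\alpha D^2}{2m}e^{mD}\le\delta Dn^{1/8}.$$
Both $D$ and $m$ are at most $mD\le e^{mD}=n^{1/8}$. So this quantity and $L\alpha D/2\le\delta m$ are each at most $\delta n^{1/4}$. Combining with (5) by the triangle inequality proves the variance bound. ∎

## B. Proofs of Theorem 1 and Proposition 1

**Lemma 2.** *Fix $z,u\in\Phi$, $d\in\mathbb R^P$, $a>0$ and $\beta>\beta'\ge0$. Let $G$ be a random vector with $\|\mathbb EG-d\|\le\delta$ and $\mathbb E\|G-\mathbb EG\|^2\le s^2$. With $\lambda=\delta/r$, put $z^+=\Pi((\beta z-aG)/(\beta+a\lambda))$. Then*
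$$\mathbb E\Big[a\langle d,z^+-u\rangle+\frac{\beta'}2\|z^+-z\|^2\Big]\le\frac\beta2\big(\|z-u\|^2-\mathbb E\|z^+-u\|^2\big)+\frac{a^2s^2}{2(\beta-\beta')}+ar\delta .$$

*Proof.* The point $z^+$ minimizes $w\mapsto a\langle G,w\rangle+\frac{a\lambda}2\|w\|^2+\frac\beta2\|w-z\|^2$ on $\Phi$. This function is $(\beta+a\lambda)$-strongly convex. Comparing its values at $z^+$ and $u$ gives
$$a\langle G,z^+-u\rangle\le\frac\beta2\big(\|z-u\|^2-\|z^+-u\|^2-\|z^+-z\|^2\big)+\frac{a\lambda}2\big(r^2-\|z^+-u\|^2\big).$$
Write $G=d+b+\xi$ with $b=\mathbb EG-d$. Young's inequality gives
$$-\langle b,z^+-u\rangle+\frac\lambda2\big(r^2-\|z^+-u\|^2\big)\le\frac{\delta^2}{2\lambda}+\frac{\lambda r^2}2=r\delta$$
and
$$-a\langle\xi,z^+-z\rangle-\frac{\beta-\beta'}2\|z^+-z\|^2\le\frac{a^2\|\xi\|^2}{2(\beta-\beta')}.$$
The remaining term $-a\langle\xi,z-u\rangle$ has mean zero. ∎

**Proof of Theorem 1.** Put $e_t=F(\phi_t)-F(\phi^*)$ and $A_t=t(t+1)/2$. All iterates lie in $\Phi$, and $\phi_t-\psi_t=\theta_t(z_t-z_{t-1})$. Smoothness and convexity at $\psi_t$ give
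$$e_t\le(1-\theta_t)e_{t-1}+\theta_t\langle\nabla F(\psi_t),z_t-\phi^*\rangle+\frac{\gamma\theta_t^2}2\|z_t-z_{t-1}\|^2 .$$
Multiplying by $A_t$ and using $A_t\theta_t^2\le2$,
$$A_te_t-A_{t-1}e_{t-1}\le t\langle\nabla F(\psi_t),z_t-\phi^*\rangle+\gamma\|z_t-z_{t-1}\|^2 .$$
By Lemma 1, we may apply Lemma 2 conditionally on the past, with $a=t$, $\beta'=2\gamma$ and $s=\sigma$. Sum over $t$ and write $Q^2=\sum_{t\le T}t^2$. This gives
$$A_T\mathbb Ee_T\le\frac{\beta r^2}2+\frac{\sigma^2Q^2}{2(\beta-2\gamma)}+A_Tr\delta=\gamma r^2+r\sigma Q+A_Tr\delta .$$
Divide by $A_T$, use $Q/A_T\le2/\sqrt{3T}$, and substitute $\sigma$. ∎

**Proof of Proposition 1.** Smoothness and convexity give
$$e_t\le\langle\nabla F(\phi_{t-1}),\phi_t-\phi^*\rangle+\frac\gamma2\|\phi_t-\phi_{t-1}\|^2 .$$
Apply Lemma 2 with $a=1$, $\beta=1/\eta$ and $\beta'=\gamma$ to the vector $G_t-\sqrt{2\beta/N}\,\zeta_t$. Its variance is at most $\sigma^2+2P\beta/N$. Summing over $t$,
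$$\frac1T\sum_t\mathbb Ee_t\le\frac{\beta r^2}{2T}+\frac{\sigma^2+2P\beta/N}{2(\beta-\gamma)}+r\delta\le\frac{\gamma r^2}T+\frac{r\sigma}{\sqrt T}+\frac{2P}N+r\delta .$$
Substituting $\sigma$ completes the proof. ∎

## C. Proof of Theorem 2

The upper bound follows from Theorem 1. For the lower bound, it suffices to bound $\mathfrak R$ below by each term separately. The statistical terms use Le Cam's two-point method.

**Lemma 3.** *Let $P=1$ and $\ell=\phi\,h(x,y)$. Suppose two data sets of equal size satisfy (A2) and (A3), and $h$ has averages $A$ and $-A$ on them, where $A\ge0$. If the two laws of $n$ corrupted examples have total variation distance at most $\nu$, then $\mathfrak R\ge rA(1-\nu)$.*

*Proof.* The objectives $\pm A\phi$ satisfy (A1). The function $g=h$ is the same in both problems, so only the examples distinguish them. The two expected errors sum to $2rA+A(\mathbb E_+\hat\phi-\mathbb E_-\hat\phi)\ge2rA(1-\nu)$. ∎

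### C.1. The Corruption Term

We place the two data sets on distant cosets of a binary code. Large dual distance makes the cosets hard to distinguish after smoothing, as in the lattice smoothing argument of Micciancio & Regev (2007). All targets are zero.

**The code.** We use the Gilbert–Varshamov argument. Let $\Gamma$ be the number of words in $\mathbb F_2^D$ of weight less than $D/10$. The binary entropy of $1/10$ is below $1/2$, so $\Gamma<2^{D/2}$.

Let $\mathcal A$ be a maximal subspace whose nonzero words all have weight at least $D/10$. By maximality, every word is at distance less than $D/10$ from $\mathcal A$, so $|\mathcal A|\Gamma\ge2^D$. Hence $\mathcal C=\mathcal A^\perp$ satisfies $|\mathcal C|\le\Gamma$. Since $|\mathcal C|\Gamma<2^D$, some word $v$ has distance at least $D/10$ from $\mathcal C$.

**The data.** Put
$$M=\Big\lceil10+\frac{10\log_2(2n)}D\Big\rceil,\qquad\Delta=\sqrt{\alpha/M}.$$
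For $w\in\{0,v\}$, data set $w$ contains one input $\Delta k$ for each binary $D\times M$ matrix whose vector $k$ of row sums satisfies $k\bmod2\in\mathcal C+w$. Both data sets have size $2^{MD}/|\mathcal A|$.

Let $\varphi_\alpha$ be the $\mathcal N(0,\alpha)$ density. For $b\in\{0,1\}$, set
$$p_b(u)=2^{-M}\sum_{i=0}^M\binom Mi(-1)^{bi}\varphi_\alpha(u-\Delta i).$$
We have $|\mathcal A|\,\mathbf 1\{k\bmod 2\in\mathcal C+w\}=\sum_{a\in\mathcal A}(-1)^{a\cdot(k+w)}$. A corrupted input from data set $w$ therefore has density
$$\sum_{a\in\mathcal A}(-1)^{a\cdot w}\prod_{j=1}^Dp_{a_j}(x_j).$$
Here $\|p_0\|_1=1$, and $2^Mp_1$ is an $M$-th finite difference of $\varphi_\alpha$. The Hermite polynomial $\mathrm{He}_M$ has Gaussian second moment $M!$, so
$$\|p_1\|_1\le(\Delta/2)^M\|\varphi_\alpha^{(M)}\|_1\le(\Delta/2)^M\alpha^{-M/2}\sqrt{M!}\le2^{-M}.$$
The term $a=0$ is common to the two densities. Their total variation distance is thus at most $2^{D-MD/10}\le1/(2n)$. For $n$ examples it is at most $1/2$.

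**The loss.** Define
$$H(x)=\log\sum_{c\in\mathcal C}\exp\Big(5\sum_j(-1)^{c_j}\cos(\pi x_j/\Delta)\Big).$$
At $x=\Delta k$, the exponent is $5D-10\operatorname{dist}(c,k\bmod2)$. By linearity of $\mathcal C$, the function $H$ takes a constant value $H_w$ on data set $w$. Moreover,
$$H_0\ge5D,\qquad H_v\le\tfrac D2\log2+4D\le4.5D .$$

A first derivative of a log-sum-exp is a weighted mean of first derivatives of the exponents. A second derivative is a weighted mean of their second derivatives plus a covariance of their first derivatives. Hence
$$|\partial_jH|\le5\pi/\Delta,\qquad|\partial_j\partial_kH|\le30\pi^2/\Delta^2<300/\Delta^2 .$$
Since $\Delta\le1$, the function $h=\frac{L\Delta^2}{300}\big(H-\frac{H_0+H_v}2\big)$ satisfies (A2). It is constant on each data set, so (A3) holds for every $C\ge0$. Its two values are $\pm A$, with $A\ge L\alpha D/(1200M)$. Finally, $M\le21(D+\log n)/D$, so Lemma 3 gives
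$$\mathfrak R\gtrsim\frac{rL\alpha D^2}{D+\log n}.$$

### C.2. The Remaining Terms

*Input noise.* Take $N=1$, the input $\pm\frac12\sqrt{\alpha/(nD)}\,(1,\dots,1)$, and $h=L\sum_jx_j$. Then $A=\frac L2\sqrt{D\alpha/n}$. The Kullback–Leibler divergence between the two samples is $1/2$, so Pinsker's inequality gives $\nu\le1/2$. Thus $\mathfrak R\ge\frac14rL\sqrt{D\alpha/n}$.

*Sampling noise.* Let $k=\lceil\sqrt n\rceil$ and $N=4k$. Take zero inputs and targets in $\{\pm1\}$, of which $2k\pm1$ are positive. With $h=\sqrt C\,y$, we have $A=\sqrt C/(2k)$. The $\chi^2$ divergence for one example is at most $4/(3k^2)$, and it bounds the Kullback–Leibler divergence. Hence $\nu\le\sqrt{2/3}$ and $\mathfrak R\gtrsim r\sqrt{C/n}$.

*Optimization.* We use the smooth Euclidean case of the main theorem of Diakonikolas & Guzmán (2018). It implies that, for a universal $c>0$, every $T$ and all sufficiently large $P$, any randomized method making $T$ exact gradient queries has expected error at least $c\gamma r^2/T^2$ on some convex $\gamma$-smooth function over $\Phi$. Take $\ell$ to be that function, independent of the data. ∎

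## D. Proof of Theorem 3

We first work with unit noise variance and zero targets. Throughout, $D$ is sufficiently large in terms of $\epsilon$. Put
$$s=(1+\epsilon)\epsilon,\qquad\rho=(1+\epsilon)\epsilon^2/2,\qquad N=\lceil e^{\rho D}\rceil .$$
Draw two lists $\mathcal C_+$ and $\mathcal C_-$, each of $N$ independent uniform words in $\{\pm1\}^D$. The two data sets are $\epsilon\mathcal C_\pm$.

**Step 1: choosing the lists.** We claim that there is an integer $J=J(\epsilon)$ such that the following hold together with positive probability.

1. The two laws of a corrupted input have total variation distance at most $6e^{-\epsilon^4D/32}$.
2. Any two of the $2N$ words have inner product at most $D/2$.
3. The sum of any $J$ of the $2N$ words has norm less than $Js\sqrt D$.

Property 1 is soft covering (Wyner, 1975; Han & Verdú, 1993), and we include the short proof. The density of $\mathcal N(\epsilon c,I_D)$ relative to $\mu=\mathcal N(0,I_D)$ is $\Lambda_c(x)=e^{\epsilon\langle c,x\rangle-\epsilon^2D/2}$. Split $\Lambda_c$ according to whether it exceeds $\Theta=e^{(1+\epsilon/2)\epsilon^2D/2}$, and compare the list average of each part with its mean over $c$.

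For the lower part, Cauchy–Schwarz bounds the expected $L^1(\mu)$ distance by $\sqrt{\Theta/N}\le e^{-\epsilon^3D/8}$. For the upper part, the expected distance is at most
$$2\int\Lambda_c\mathbf 1\{\Lambda_c>\Theta\}\,d\mu=2\,\mathbb P\big(\mathcal N(0,1)>\epsilon^2\sqrt D/4\big)\le2e^{-\epsilon^4D/32}.$$
The two lists have the same mean density, so their expected total variation distance is at most $3e^{-\epsilon^4D/32}$. By Markov's inequality, property 1 holds with probability at least $1/2$.

By Hoeffding's inequality, property 2 fails with probability at most $(2N)^2e^{-D/8}=o(1)$.

Property 3 is a random-coding bound of the kind used in list decoding (Elias, 1991). Let $\theta=(1+\epsilon)^{-1/2}$. If $X$ is a sum of $J$ independent signs divided by $\sqrt J$, and $Z$ is an independent standard normal, then
$$\mathbb Ee^{\theta X^2/2}=\mathbb Ee^{\sqrt\theta XZ}\le\mathbb Ee^{\theta Z^2/2}=(1-\theta)^{-1/2}.$$
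Note that $\theta s^2/2=\sqrt{1+\epsilon}\,\rho$. By Markov's inequality and a union bound, property 3 fails with probability at most
$$(2N)^J(1-\theta)^{-D/2}e^{-J\sqrt{1+\epsilon}\,\rho D}.$$
This is $o(1)$ once $J\rho(\sqrt{1+\epsilon}-1)>\frac12\log\frac1{1-\theta}$. The claim follows, and we fix lists with all three properties.

**Step 2: the loss.** Put $b=\epsilon^{-2}$ and $\tau(x)=(b\sin(x_j/b))_{j\le D}$. For each word $c$, define
$$q_c(x)=\frac{\langle c,\tau(x)\rangle}s-\frac{\|\tau(x)\|^2+D}2 .$$
If $q_c(x)>0$, then $\langle c,\tau(x)\rangle>s\sqrt D\,\|\tau(x)\|$. If this held for $J$ words at the same $x$, their sum would contradict property 3. So at every $x$, fewer than $J$ of the $q_c$ are positive.

Direct differentiation gives $|\partial_jq_c|\le2b$, $\partial_j\partial_kq_c=0$ for $j\ne k$, and
$$\partial_j^2q_c=-\cos(2x_j/b)-\frac\epsilon{1+\epsilon}\,c_j\sin(x_j/b). \tag{6}$$
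Choose $p\ge3$ with $J^{1/p}\le1+\epsilon$, and define the $C^2$ functions
$$H_\pm=\Big((\epsilon D)^p+\sum_{c\in\mathcal C_\pm}(q_c)_+^p\Big)^{1/p},\qquad h_0=H_+-H_- .$$

**Step 3: derivatives.** For $c\in\mathcal C_\pm$, let $u_c=(q_c)_+/H_\pm$, and put $w_\pm=\sum_{c\in\mathcal C_\pm}u_c^{p-1}$. Within each list, $\sum u_c^p\le1$ and fewer than $J$ terms are nonzero. Hölder's inequality therefore gives $0\le w_\pm\le1+\epsilon$. With sums over $\mathcal C_\pm$,
$$\partial_jH_\pm=\sum u_c^{p-1}\partial_jq_c,$$
$$\partial_j\partial_kH_\pm=\sum u_c^{p-1}\partial_j\partial_kq_c+\frac{p-1}{H_\pm}\Big(\sum u_c^{p-2}\,\partial_jq_c\,\partial_kq_c-\partial_jH_\pm\,\partial_kH_\pm\Big).$$
The last term has absolute value at most $(p-1)(4J+5)b^2/(\epsilon D)$, which is at most $\epsilon$ for large $D$. Hence $|\partial_jh_0|\le5b$, and $|\partial_j\partial_kh_0|\le2\epsilon$ for $j\ne k$. The cosine in (6) does not depend on $c$, so
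$$|\partial_j^2h_0|\le|w_+-w_-|+\frac\epsilon{1+\epsilon}(w_++w_-)+2\epsilon\le1+5\epsilon .$$

**Step 4: values on the data.** At $x=\epsilon c$ we have $\tau(x)=\epsilon'c$, where $\epsilon'=b\sin(\epsilon/b)\in[(1-\epsilon)\epsilon,\epsilon]$. By property 2, $q_{c'}(\epsilon c)\le0$ for every other word $c'$. For the word $c$ itself,
$$q_c(\epsilon c)=D\Big(\frac{\epsilon'}s-\frac{\epsilon'^2+1}2\Big)\ge(1-5\epsilon)\frac D2,$$
and this value does not depend on $c$. Thus $h_0$ equals a constant $\pm A_0$ on $\epsilon\mathcal C_\pm$, where
$$A_0\ge q_c(\epsilon c)-\epsilon D\ge(1-7\epsilon)D/2 .$$

**Step 5: rescaling.** Multiply the inputs by $\sqrt\alpha$ and set
$$h(x)=\frac{L\alpha}{1+5\epsilon}\,h_0(x/\sqrt\alpha).$$
The second partial derivatives of $h$ are bounded by $L$. Its first partial derivatives are bounded by $5bL\sqrt\alpha\le L$. So (A2) holds, and (A3) holds because $h$ is constant on each data set.

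By property 1, the two laws of $n$ corrupted examples have total variation distance at most $6ne^{-\epsilon^4D/32}\le6e^{-\epsilon^4D/64}\le\epsilon$. Lemma 3 now gives
$$\mathfrak R\ge\frac{(1-7\epsilon)(1-\epsilon)}{1+5\epsilon}\cdot\frac{rL\alpha D}2\ge(1-13\epsilon)\frac{rL\alpha D}2 .$$

Under the asymptotic conditions of the theorem, $D\to\infty$, and this lower bound eventually applies for every fixed $\epsilon$. Also $m\le\kappa$ eventually, so Algorithm 1 uses uncorrected gradients. Theorem 1 then gives the matching upper bound $(1+o(1))\,rL\alpha D/2$. ∎
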